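# How far can accuracy be extrapolated? The horizon for log-concave populations of Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Having seen $k$ classes, for which $K$ can one predict the accuracy of $K$-class classification? We study this question for the Bayes classifier when examples are class centres plus standard Gaussian noise, the $k$ centres are observed exactly, and centres are drawn from an unknown log-concave population. Nothing is assumed about the dimension or the covariance of the population. We show that uniformly consistent extrapolation is possible if $\log K=o\big((\log k)^2/(\log\log k)^{10}\big)$. If instead $\log K\gg(\log k)^2\log\log k$, no estimator asymptotically beats a constant guess in the worst case. The horizon is therefore $k^{\log k}$, up to powers of $\log\log k$ in the exponent. In the same model, a large number $N$ of recognizable classes can be determined up to $N^{1\pm\varepsilon}$ from a number of classes that is quasi-polynomial in $\log N$. The proofs use the recently established Kannan–Lovász–Simonovits inequality. The estimators are not computationally efficient.

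## 1 Introduction

A recognition system is usually tested on far fewer classes than it is meant to handle. Zheng, Achanta and Benjamini [1] formalized the resulting problem of *performance extrapolation*: from $k$ randomly sampled classes, estimate the expected accuracy $p_K$ on $K>k$ classes. Their motivating example was the fMRI study of Kay et al. [2], where data on $k=1750$ images were extrapolated to about $10^{9.5}\approx k^{2.9}$ images. They asked for a theory that could support such predictions.

For generative classifiers, [1] shows that $p_K$ is a moment of a distribution on $[0,1]$. Estimators built on this identity appear in [1, 3, 4], and a parametric high-dimensional formula appears in [5]. These works do not determine how large $K$ may be.

Some assumption on the population is unavoidable. If it consists of widely separated atoms, then $Kp_K$ is essentially the expected number of distinct atoms in $K$ draws. This is the unseen species problem, in which prediction stops at order $k\log k$ [6, 7]. The question is whether a *nonparametric* assumption can justify $K=k^3$ and beyond.

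We consider log-concavity. It covers Gaussian, Laplace and logistic features, uniform laws on convex bodies, and all their linear images. At first sight it seems too weak: in total variation, log-concave densities are learnable in each fixed dimension, but at a cost exponential in the dimension [8, 9]. Here the dimension may be arbitrarily large compared with $k$.

*Our contribution.*

For Gaussian noise, exactly observed centres and the Bayes classifier, we determine the horizon over all log-concave populations in all dimensions (Theorem 5.2):
$$\log K=(\log k)^2\quad\text{up to powers of }\log\log k .$$
In particular, every fixed power of $k$ is within reach. We also estimate the mutual information $\mathcal I$ between class and example. Given a bound $\mathcal I\le J$, the error is at most $\varepsilon\mathcal I+4$ with $\exp\big(C\varepsilon^{-1}\log^5(J/\varepsilon)\big)$ classes, whatever the dimension (Theorem 5.3). This determines the logarithm of the number of recognizable classes up to a further $O(1+\sqrt{\mathcal I})$.

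The main tool is a short list of populations that approximates every isotropic log-concave population from both sides in the *convex order*, up to a dilation by $e^\varepsilon$ (Theorem 3.4). A dilation only changes the signal-to-noise ratio. Its cost is therefore bounded by a multiple of the information in the features, however many features there are.

Polynomial approximation under log-concave measures is used for regression in [11]. Our transport estimate builds on Klartag and Kolesnikov [13], and our lower bound is a quantitative version of Eldan's construction [10]. Other borrowed ideas are credited where they are used.

## 2 Setting

Let $\mu$ be a log-concave probability measure on $\mathbb R^p$, possibly supported on an affine subspace. The class centres $X_1,X_2,\dots$ are i.i.d. from $\mu$, and class $i$ has distribution $N(X_i,I)$. Any known nonsingular noise covariance reduces to this case. We observe $X_1,\dots,X_k$, which is the perfect sampling assumption of [1]. Test examples carry no further information, since they can be simulated.

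Write $Y=X+Z$, where $X\sim\mu$ and $Z\sim N(0,I)$ are independent. Let $\phi$ and $m$ be the densities of $Z$ and $Y$, and let $\Sigma=\operatorname{Cov}(X)$. The *information density*, *mutual information* and *effective dimension* are
$$\iota=\log\phi(Z)-\log m(Y),\qquad \mathcal I=\mathbf E\iota,\qquad V=\operatorname{tr}\Sigma(\Sigma+I)^{-1}.$$
By eigenvalue interlacing, orthogonal projection does not increase $V$.

Throughout, $C,c>0$ are universal constants that may change from line to line, $h$ is differential entropy, and $\|X\|_2^2=\mathbf E|X|^2$. *Isotropic* means centred with covariance $I$.

### 2.1 Multiclass classification

The Bayes classifier chooses the nearest centre, breaking ties at random. Its expected accuracy satisfies
$$Kp_K=\int\mathbf E\max_{j\le K}\phi(y-X_j)\,dy.\tag{1}$$
For $0<\alpha<1$, the number of recognizable classes is $N_\alpha=\max\{K:p_K\ge\alpha\}$. The minimax risk is
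$$\mathcal R(k,K)=\inf_{\hat p}\ \sup_{p,\,\mu}\ \mathbf E\,|\hat p(X_1,\dots,X_k)-p_K|,$$
where estimators may be randomized. The following bounds are classical [15, 16].

**Lemma 2.1.** *For $t\ge0$,*
$$\Pr[\iota>\log K+t]-e^{-t}\le p_K\le\Pr[\iota>\log K-t]+e^{-t}.$$

**Proof.** For a competing centre $\tilde X$, the ratio $\phi(Y-\tilde X)/m(Y)$ has conditional mean one. The competitor therefore ties or beats $X$ with conditional probability at most $e^{-\iota}$. A union bound gives the first inequality.

If $Y$ were independent of the centres, the accuracy would be $1/K$. On $\{\iota\le\log K-t\}$, the true law has density at most $Ke^{-t}$ with respect to that independent law. This gives the second inequality. $\Box$

### 2.2 Facts used

**(F1)** Log-concavity is preserved by affine maps, convolution, and conditioning on coordinates. By Borell's lemma, a log-concave $X$ satisfies $\mathbf E|X|^4\le C\|X\|_2^4$ and $\mathbf E\exp\big(c|\langle u,X\rangle|/\|\langle u,X\rangle\|_2\big)\le2$.

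**(F2)** *The Kannan–Lovász–Simonovits inequality*, conjectured in [29] and proved in 2026 (see [12]). For log-concave $X$ and locally Lipschitz $f$,
$$\operatorname{Var}f(X)\le C\,\|\operatorname{Cov}X\|_{\rm op}\,\mathbf E|\nabla f(X)|^2.$$

**(F3)** If $X$ has a log-concave density $f$ on $\mathbb R^d$, then $\operatorname{Var}\log f(X)\le d$ (see [17], which sharpens [18]).

**(F4)** *Gaussian channel identities* (see [19, 20]). Let $\theta_t=tX+\beta_t$, where $\beta$ is an independent Brownian motion. Let $a_t$ and $A_t$ be the posterior mean and covariance of $X$ given $\theta_t$, and put $w_t=X-a_t$. The information density $\iota_t$ of $(X,\theta_t)$ satisfies
$$d\iota_t=\langle w_t,d\beta_t\rangle+\tfrac12|w_t|^2dt,\qquad\text{and}\qquad\frac d{dt}\mathbf E|w_t|^2=-\mathbf E\operatorname{tr}A_t^2.$$
At $t=1$ we have $\nabla\log m(y)=a_1(y)-y$ and $Da_1=A_1$.

More generally, let $A_B=\operatorname{Cov}(X\mid B^{1/2}X+Z)$. Along an increasing path of positive definite matrices $B$, the derivative of $\mathbf EA_B$ is $-\mathbf E[A_B\dot BA_B]$. For log-concave $X$, the Brascamp–Lieb inequality gives $A_B\preceq B^{-1}$.

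## 3 Performance extrapolation for log-concave populations

We first describe the accuracy curve when $V$ is large, and then when $V$ is bounded. After that we construct the list of populations.

### 3.1 Properties of the information density

**Theorem 3.1.** *Let $\mu$ be log-concave and let $M=\mathbf E|w_1|^2$. Then:*

*(i) $cV\le M\le V$ and $\mathcal I\ge M/2$;*

*(ii) $\operatorname{Var}\iota\le CV$;*

*(iii) if $V\ge1$, then $\Pr[|\iota-t|\le r]\le C(rV^{-1/2}+V^{-1/4})$ for all $t$ and all $r>0$.*

**Proof.** We may assume that $X$ is centred and $\Sigma$ is invertible.

(i) The best linear estimator of $X$ has error $V$, so $M\le V$. By (F4), $\mathcal I=\frac12\int_0^1\mathbf E|w_t|^2dt\ge M/2$.

For the remaining bound, define $A_B$ using the isotropic vector $\xi=\Sigma^{-1/2}X$, so that $M=\mathbf E\operatorname{tr}(\Sigma A_\Sigma)$. Along an increasing path, the derivative of $\mathbf E\operatorname{tr}(BA_B)$ is
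$$\mathbf E\operatorname{tr}\big[\dot B(A_B-A_BBA_B)\big]\ge0 .$$
Let $B_0=\min(\Sigma,I)$, defined spectrally. A noisier observation has a larger error matrix, so
$$M\ge\operatorname{tr}(B_0\,\mathbf EA_{B_0})\ge\operatorname{tr}(B_0\,\mathbf EA_I).$$
For a unit vector $u$, (F2) applied to $\xi+Z$ gives
$$\operatorname{Var}\mathbf E[\langle u,\xi\rangle\mid\xi+Z]\le C\,\mathbf E|A_Iu|^2\le C\,u^T\mathbf EA_Iu .$$
By the law of total variance, $1\le(1+C)u^T\mathbf EA_Iu$; this step follows [21]. Hence $M\ge c\operatorname{tr}B_0\ge cV$.

(ii) Split $X=(X',X'')$ according to whether the eigenvalues of $\Sigma$ are at least $1$ or less than $1$. Split $Y$ and $Z$ in the same way. Then $d'=\dim X'\le2V$ and $\mathbf E|X''|^2\le2V$. Using $m$ also for marginal and conditional densities,
$$\iota=\tfrac12|X''|^2+\langle Z'',X''\rangle-\log\frac{m(Y'')}{\phi(Y'')}+\log\phi(Z')-\log m(Y'\mid Y'').$$
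The gradient of $\log(m/\phi)$ at $Y''$ is $\mathbf E[X''\mid Y'']$. By (F2), the first and third terms therefore have variance at most $CV$. The second has variance $\mathbf E|X''|^2$, and the fourth has variance $d'/2$.

By (F3), the last term has conditional variance at most $d'$ given $Y''$. Let $g(y'')$ be its conditional mean. Since
$$\nabla_{y''}\log m(y'\mid y'')=\mathbf E[X''\mid y',y'']-\mathbf E[X''\mid y''],$$
we get
$$\nabla g(y'')=\operatorname{Cov}\big(X'',-\log m(Y'\mid y'')\,\big|\,Y''=y''\big).$$
As $\operatorname{Cov}(X''\mid Y'')\preceq I$, Cauchy–Schwarz gives $|\nabla g|^2\le d'$. By (F2), $\operatorname{Var}g(Y'')\le Cd'$.

(iii) We first show that $|w_1|^2$ concentrates. Put $b=V^{-1/4}$ and let $1\le t\le1+b$. By (F4), $\mathbf E|a_t-a_1|^2\le bV$. Also,
$$|w_1|^2-|w_t|^2=|a_t-a_1|^2+2\langle w_t,a_t-a_1\rangle.$$
Given the path of $\theta$ up to time $t$, the vector $w_t$ is centred with covariance at most $I$. The right side therefore has $L^1$ norm at most $bV+2\sqrt{bV}$. Integrating $d\iota_t$ gives
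$$\mathbf E\big|\iota_{1+b}-\iota_1-\tfrac b2|w_1|^2\big|\le\sqrt{bV}+\tfrac b2\big(bV+2\sqrt{bV}\big)\le C\sqrt V.$$
By (ii), both information densities have variance at most $CV$. Thus $\mathbf E\big||w_1|^2-M\big|\le CV^{3/4}$, and (i) gives $\Pr[|w_1|^2<M/2]\le CV^{-1/4}$.

For fixed $X$ we have $\nabla_Z\iota=w_1$ and $D_Zw_1=-A_1$. Let $\chi(x)$ be $x-t$ clipped to $[-r,r]$. Gaussian integration by parts gives
$$\mathbf E\big[1\{|\iota-t|\le r\}|w_1|^2\big]=\mathbf E\big[\chi(\iota)(\langle Z,w_1\rangle-\operatorname{div}_Zw_1)\big]\le r\sqrt{M+\mathbf E\operatorname{tr}A_1^2}\le r\sqrt{2M}.$$
Splitting according to whether $|w_1|^2\ge M/2$ proves (iii). $\Box$

### 3.2 Weak features

When $V$ is bounded, Lemma 2.1 is too coarse. We show instead that the weak features matter only through their total energy. For a random vector $X'$ and $\tau\ge0$, define
$$K\pi_K(X',\tau)=\int\mathbf E\max_{j\le K}\phi(y-X'_j)\,e^{\sqrt\tau g_j-\tau/2}\,dy,$$
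where the $X_j'$ are copies of $X'$, the $g_j$ are standard normal, and all are independent.

Let $L(y)$ and $\tilde L(y)$ be nonnegative random functions with i.i.d. copies $L_j$ and $\tilde L_j$. Coupling separately at each $y$ gives
$$\frac1K\Big|\int\mathbf E\max_jL_j-\int\mathbf E\max_j\tilde L_j\Big|\le\int W_1\big(L(y),\tilde L(y)\big)\,dy,\tag{2}$$
where $W_1$ is the Wasserstein distance between the laws. Consequently, uniformly in $K$, the value of $\pi_K$ changes by at most

- $2\,\mathrm{TV}(X',\tilde X')$, and also by at most $\mathbf E|X'-\tilde X'|$, when $X'$ is replaced by $\tilde X'$;
- $|\sqrt\tau-\sqrt{\tilde\tau}|$ when $\tau$ is replaced by $\tilde\tau$.

Note that $p_K=\pi_K(X,0)$ by (1).

**Theorem 3.2.** *For all $v,\beta>0$ there is $\delta\in(0,1]$ with the following property. Suppose that $X=(X',X'')$ is log-concave, $V\le v$, $\mathbf EX''X''^T\preceq\delta I$, and $\tau=\mathbf E|X''|^2\le2(v+1)$. Then*
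$$\sup_K|p_K-\pi_K(X',\tau)|\le4\beta .$$

**Proof.** *Step 1.* We show that the supremum tends to zero along any sequence of log-concave populations with $\delta\to0$ and with $\tau$ and $r=\dim X'$ bounded. We may assume that $\tau\to\tau_0$.

Let $\xi$ be the isotropic image of $X'$ in its affine hull, with density $f$. For a unit vector $u$, linear regression gives
$$\langle u,X''\rangle=b_0+\langle b,\xi\rangle+\sigma\zeta,\qquad b_0^2+|b|^2+\sigma^2\le\delta,$$
where $(\xi,\zeta)$ is isotropic and log-concave if $\sigma\ne0$. Such a vector has density at most $C_re^{-c_r|x|}$ [8], so $\mathbf E[\zeta^2\mid\xi]\le C_r'/f(\xi)$. Therefore $S=\mathbf E[X''X''^T\mid X']$ satisfies
$$\|S\|_{\rm op}\le\delta\big(1+|\xi|^2+C'_r/f(\xi)\big).$$
The bracket is bounded in probability, and so is $\operatorname{tr}S$. If $\tilde X''$ is a conditionally independent copy of $X''$ given $X'$, it follows that
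$$\mathbf E[\langle X'',\tilde X''\rangle^2\mid X']=\operatorname{tr}S^2\to0\quad\text{in probability}.$$
Also, $|X''|^2\to\tau_0$ in probability by (F2).

We now use the argument of Diaconis and Freedman [22]. The conditional characteristic function $\mathbf E[e^{it\langle Z'',X''\rangle}\mid X',Z'']$ has mean $\mathbf Ee^{-t^2|X''|^2/2}\to e^{-t^2\tau_0/2}$. Its mean squared modulus is $\mathbf Ee^{-t^2|X''-\tilde X''|^2/2}\to e^{-t^2\tau_0}$. Hence the conditional law $\rho$ of
$$\exp\big(\langle Z'',X''\rangle-|X''|^2/2\big)$$
given $(X',Z'')$ converges weakly, in probability, to the law $\rho_0$ of $e^{\sqrt{\tau_0}g-\tau_0/2}$. Both variables have unconditional mean one, so dominated convergence gives
$$\mathbf EW_1(\rho,\rho_0)=2\int_0^\infty\mathbf E\big(\rho_0(s,\infty)-\rho(s,\infty)\big)_+ds\to0.$$
Apply (2), using the same $X'$ in both random functions. This bounds $|p_K-\pi_K(X',\tau_0)|$ by $\mathbf EW_1(\rho,\rho_0)$, which proves Step 1.

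*Step 2.* Put $\delta_0=1$. Choose $\delta_{i+1}<\delta_i$ so that Step 1 gives error at most $\beta$ whenever $r\le2v/\delta_i$, $\tau\le4(v+1)$ and $\delta\le2\delta_{i+1}$. Take $\delta=\delta_n$ with $n=\lceil2v/\beta^2\rceil$.

Centre $X'$. The eigenvalues of $\operatorname{Cov}X'$ in $(0,1]$ sum to at most $2v$. So for some $i<n$, those in $(\delta_{i+1},\delta_i]$ sum to at most $\beta^2$. Write $X'=(X_a,X_b,X_c)$ for the parts above, in and below this band. Then $\dim X_a\le2v/\delta_i$. Deleting $X_b$ changes each of $p_K$ and $\pi_K(X',\tau)$ by at most $\beta$.

By the choice of $\delta_{i+1}$, the accuracy of $(X_a,X_c,X'')$ is within $\beta$ of $\pi_K(X_a,\tau+\mathbf E|X_c|^2)$. The same holds with $X''$ replaced by an independent $N(0,\tau I_l/l)$ vector, for large $l$. By Step 1, the accuracy of this last population tends to $\pi_K((X_a,X_c),\tau)$ as $l\to\infty$. The four errors add up to at most $4\beta$. $\Box$

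### 3.3 A finite list of populations

Call a law on $\mathbb R^d$ *regular* if it has density $e^{-P}$, where $P$ is smooth and $\nabla^2P$ lies between two positive multiples of $I$. Every isotropic log-concave law is a $W_2$-limit of regular isotropic laws: convolve with a narrow Gaussian, multiply by a wide one, and renormalize.

Let $G\sim N(0,I)$, and let $T=\nabla\psi$ be the Brenier map sending $G$ to a regular law. By Caffarelli's theorems, $T$ is a smooth diffeomorphism and $H=\nabla^2\psi$ lies between two positive multiples of $I$ [23, 13]. Expectations involving $T$ and $H$ are taken at $G$.

The next lemma integrates the differentiated Monge–Ampère equation, a method used in [24] and, for moment maps, in [14].

**Lemma 3.3.** *There is a universal $c_0\in(0,1]$ such that, for every regular isotropic law,*
$$c_0I\preceq\mathbf EH\preceq I,\qquad\mathbf E\operatorname{tr}H^q\le(Cq)^qd\quad(q=1,2,\dots).$$

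**Proof.** The operator $\mathcal Au=\operatorname{tr}(H^{-1}\nabla^2u)-\langle\nabla P(T),\nabla u\rangle$ is symmetric for the Gaussian measure. Its energy is $\mathcal E(u)=\mathbf E\langle H^{-1}\nabla u,\nabla u\rangle$. We use two results of [13]:

- the Bochner formula (equations (29) and (31) there) gives $\mathbf E(\mathcal Au)^2\ge\frac12\mathbf E|H^{-1}\nabla u|^2$ for $u\in C_c^\infty$;
- the functions $\mathcal Au$, $u\in C_c^\infty$, are dense among mean-zero functions in $L^2$ (Lemma 4.1 there).

Applying (F2) to $u\circ T^{-1}$ gives $\operatorname{Var}u\le C\,\mathbf E(\mathcal Au)^2$. Hence $\mathcal E(u)=-\mathbf E[(u-\mathbf Eu)\mathcal Au]\le C\,\mathbf E(\mathcal Au)^2$. For smooth $f\in L^2$ we have $|\mathbf E f\mathcal Au|^2\le\mathcal E(f)\mathcal E(u)$, so density yields
$$\operatorname{Var}f\le C\,\mathcal E(f).\tag{3}$$
Taking $f=\langle e,T\rangle$ for a unit vector $e$ gives $1\le Ce^T\mathbf EHe$. Conversely, $e^T\mathbf EHe=\mathbf E\langle e,T\rangle\langle e,G\rangle\le1$.

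Differentiating $\log\det H=P(T)-|x|^2/2+\text{const}$ twice gives
$$(\mathcal AH)_{ab}=\operatorname{tr}(H^{-1}\partial_aH\,H^{-1}\partial_bH)+(H\nabla^2P(T)H)_{ab}-\delta_{ab},$$
so $\mathcal AH\succeq-I$. Put $\Delta_j(x,y)=(x^j-y^j)/(x-y)$, extended continuously to $x=y$, and $z_j=\mathbf E\operatorname{tr}H^j$. At a given point, use an eigenbasis of $H$ with eigenvalues $\lambda_a$. For $j\ge1$, the chain rule gives
$$\mathcal A\,\frac{\operatorname{tr}H^{j+1}}{j+1}\ge Q_j-\operatorname{tr}H^j,\qquad Q_j=\sum_{a,b,c}\Delta_j(\lambda_a,\lambda_b)\frac{\psi_{abc}^2}{\lambda_c}.$$
Multiply by $\chi^2$, where $0\le\chi\le1$ is a smooth cutoff, and integrate by parts. The left side becomes at most $C'\|\nabla\chi\|_\infty(\mathbf E\chi^2Q_j)^{1/2}$, with $C'$ independent of $\chi$, because $H$ is bounded above and below. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ gives $\mathbf EQ_j\le z_j$.

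Let $q\ge2$. A divided difference is an average of the derivative, so Jensen's inequality gives $\Delta_{q/2}^2\le\frac{q^2}{4(q-1)}\Delta_{q-1}$. Summing (3) over the entries of $H^{q/2}$ therefore yields
$$z_q-\operatorname{tr}(\mathbf EH^{q/2})^2\le Cq\,\mathbf EQ_{q-1}\le Cq\,z_{q-1}.$$
Let $\tilde H$ be an independent copy of $H$. Expand both matrices spectrally and use $(xy)^{q/2}\le\frac12(x^{q-1}y+xy^{q-1})$ to get
$$\operatorname{tr}(\mathbf EH^{q/2})^2=\mathbf E\operatorname{tr}(H^{q/2}\tilde H^{q/2})\le\mathbf E\operatorname{tr}(H^{q-1}\tilde H)\le z_{q-1}.$$
Thus $z_q\le(1+Cq)z_{q-1}$, and $z_1\le d$. $\Box$

Let $\mathcal F$ be the set of convex $C^2$ functions on $\mathbb R^d$ with $\nabla^2f\preceq I$ and $|\nabla f(0)|\le\sqrt d$. Write
$$X\le_\eta\tilde X\quad\text{if}\quad\mathbf Ef(X)\le\mathbf Ef(\tilde X)+\eta d\ \text{ for all }f\in\mathcal F.$$
If $\|X\|_2,\|\tilde X\|_2\le6\sqrt d$ and $f\in\mathcal F$, then
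$$|\mathbf Ef(X)-\mathbf Ef(\tilde X)|\le C\sqrt d\,\|X-\tilde X\|_2.\tag{4}$$

**Theorem 3.4.** *For $\varepsilon,\eta\in(0,\frac12)$ there is a set $\mathcal M$ of isotropic log-concave laws on $\mathbb R^d$ with*
$$\log|\mathcal M|\le(2d)^{C\varepsilon^{-1}\log^4(1/\eta)}$$
*and the following property. For every isotropic log-concave $X$, some $W$ with law in $\mathcal M$ satisfies $X\le_\eta e^\varepsilon W$ and $W\le_\eta e^\varepsilon X$.*

**Proof.** By (4), it suffices to treat regular $X=T(G)$ and to obtain error $C\eta$. Let $P_u$ be the Ornstein–Uhlenbeck semigroup, and put
$$S_u=P_uT,\qquad H_u=DS_u=e^{-u}P_uH\succeq0 .$$
By Jensen's inequality, $\mathbf Ef(S_u)$ is nonincreasing in $u$ for convex $f$. We show that a small dilation makes up for this decrease.

Fix an even integer $q\ge4$ with $2^{-q}\le\eta$ and $q\le C\log(1/\eta)$. If $L$ is a large multiple of $q$, Lemma 3.3 gives
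$$\mathbf E\operatorname{tr}\big[H_u^2\,1\{H_u>L\}\big]\le L^{2-q}(Cq)^qd\le\eta d.\tag{5}$$

*Step 1: $S_u$ nearly dominates a small Gaussian.* A comparison of this type for norms appears in [27]. Mehler's formula and Bessel's inequality give
$$\sum_a(\partial_aP_vH)^2\preceq(e^{2v}-1)^{-1}P_v(H^2).$$
For a symmetric matrix function $F$ of $G$, the Maurey–Pisier and noncommutative Khintchine inequalities [25, 26] give
$$\mathbf E\operatorname{tr}(F-\mathbf EF)^q\le(C\sqrt q)^q\,\mathbf E\operatorname{tr}\Big(\sum_a(\partial_aF)^2\Big)^{q/2}.$$
Hence, for $v\ge1$,
$$\mathbf E\operatorname{tr}(P_vH-\mathbf EH)^q\le(Cq^{3/2}e^{-v})^qd .$$
By Weyl's inequality, the number of eigenvalues of $P_vH$ below $c_0/2$ is at most the number of eigenvalues of $P_vH-\mathbf EH$ below $-c_0/2$. Taking $e^v$ to be a large multiple of $q^{3/2}$, we obtain
$$\mathbf E\operatorname{tr}\big(\tfrac{c_0}2I-P_vH\big)_+\le\eta d.$$

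Put $\kappa=c_0e^{-v}/2$ and $R=S_v-\kappa G$. Then $\mathbf ER=0$ and $DR\succeq-(\frac{c_0}2I-P_vH)_+$. Let $f$ be convex with $\nabla^2f\preceq I$. Convexity and the Gaussian covariance identity, used as in [28], give
$$\mathbf Ef(S_v)-\mathbf Ef(\kappa G)\ge\mathbf E\langle\nabla f(\kappa G),R\rangle=\kappa\int_0^\infty e^{-t}\,\mathbf E\operatorname{tr}\big[\nabla^2f(\kappa G)P_t(DR)\big]dt\ge-\eta d.$$
Consequently,
$$\mathbf Ef(\kappa G)\le\mathbf Ef(S_u)+\eta d\qquad(0\le u\le v).\tag{6}$$

*Step 2: dilation undoes smoothing.* Put $\Lambda=L/\kappa\le Cq^{5/2}$ and $s=\varepsilon/\Lambda\le v$. For $f\in\mathcal F$ and $0\le u\le s$, let $f_u(x)=f(e^{\Lambda u}x)$, so that $\nabla^2f_u\preceq3I$. Gaussian integration by parts gives
$$\frac d{du}\mathbf Ef_u(S_u)=\Lambda\,\mathbf E\langle\nabla f_u(S_u),S_u\rangle-\mathbf E\operatorname{tr}\big[\nabla^2f_u(S_u)H_u^2\big].$$
Since $H_u$ is symmetric and positive, (5) bounds the subtracted term by
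$$L\,\mathbf E\operatorname{tr}\big[\nabla^2f_u(S_u)H_u\big]+3\eta d=\Lambda\,\mathbf E\langle\nabla f_u(S_u),\kappa G\rangle+3\eta d.$$
By convexity and (6),
$$\mathbf E\langle\nabla f_u(S_u),\kappa G-S_u\rangle\le\mathbf Ef_u(\kappa G)-\mathbf Ef_u(S_u)\le3\eta d.$$
The derivative is therefore at least $-6\Lambda\eta d$. Integrating over $[0,s]$ gives
$$S_s\le_0X\le_{3\eta}e^\varepsilon S_s.\tag{7}$$

*Step 3: counting.* Truncate the Hermite expansion of $S_s$ at degree $n=\lceil s^{-1}\log(1/\eta)\rceil\le C\varepsilon^{-1}\log^4(1/\eta)$. The $L^2$ error is at most $e^{-sn}\|T\|_2\le\eta\sqrt d$.

The truncations lie in a Euclidean ball of radius $\sqrt d$ and dimension at most $d(d+1)^n$. Cover it with at most $(3/\eta)^{d(d+1)^n}$ balls of radius $\eta\sqrt d$. For each ball containing the truncation of a regular isotropic law, put one such law in $\mathcal M$.

If $X$ and $W$ share a ball, their maps $S_s$ differ by at most $4\eta\sqrt d$ in $L^2$. Now (4) and (7) give $X\le_{C\eta}e^\varepsilon W$, and the same holds with $X$ and $W$ exchanged. $\Box$

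We also need to know that a little extra noise is harmless.

**Lemma 3.5.** *If $X$ is log-concave on $\mathbb R^d$, $\operatorname{Cov}X\succeq\sigma^2I$ and $0<\delta\le\sigma$, then*
$$h(X+\delta Z)\le h(X)+Cd(\delta/\sigma)^{2/3}.$$

**Proof.** Adding independent noise increases entropy, so it suffices to treat isotropic $X$ with $\sigma=1$. We may also take $X$ regular. Indeed, along weakly convergent isotropic sequences, $h(X)$ is upper semicontinuous and the mutual information $h(X+\delta Z)-h(\delta Z)$ is lower semicontinuous.

For $0<r\le1$, let $Y_r=X+rZ$ have density $e^{-F}$, and put $j=\mathbf E|\nabla F(Y_r)|^2=\mathbf E\operatorname{tr}\nabla^2F(Y_r)$. Choose $v$ with $e^{-v}=b:=r^{1/3}$. The Hermite expansion gives
$$S_v(Z)=b(\mathbf EH)Z+R,\qquad\|R\|_2\le b^2\sqrt d .$$
By Jensen's inequality, $\mathbf EF(S_v(Z))\le\mathbf EF(X)\le\mathbf EF(Y_r)$. Convexity then gives
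$$\mathbf E\langle\nabla F(Y_r),S_v(Z)\rangle\le\mathbf E\langle\nabla F(Y_r),Y_r\rangle=d .$$
Integrating by parts in $Z$, we find $c_0brj\le d+b^2\sqrt{dj}$, and so $j\le Cdr^{-4/3}$. Finally, integrate de Bruijn's identity $\frac d{dr}h(Y_r)=rj$. $\Box$

## 4 Estimation

We first find a subspace outside which all features are weak. We then fit the output density $m$, which is enough when $V$ is large. A plug-in estimator handles bounded $V$. Successive stages use disjoint batches of centres.

### 4.1 Reducing the dimension

**Lemma 4.1.** *Let $0<\delta\le1$, and let $E$ be the span of $n$ observed centres. Split a fresh centre as $X=(X',X'')\in E\oplus E^\perp$. With probability at least $1-C(V+1)^2/(n\delta^2)$ over $E$,*
$$\mathbf EX''X''^T\preceq\delta I\qquad\text{and}\qquad\mathbf E|X''|^2\le2(V+1).$$

**Proof.** Let $S=\mathbf EXX^T$. It exceeds $\Sigma$ by a matrix of rank at most one, so $V\le\operatorname{tr}S(S+I)^{-1}\le V+1$. The vector $\xi=(S+\delta I)^{-1/2}X$ has $\mathbf E|\xi|^2\le(V+1)/\delta$.

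By (F1) and Chebyshev's inequality, with the stated probability the empirical second moment matrix of $\xi$ is within $1/2$ of its mean in Hilbert–Schmidt norm. For $u\perp E$ this says $u^TSu\le\frac12u^T(S+\delta I)u$, which is the first claim. By interlacing, $\mathbf E|X''|^2\le\operatorname{tr}\min(S,I)\le2(V+1)$. $\Box$

### 4.2 Maximum likelihood over the list

**Lemma 4.2.** *Let $\varepsilon\in(0,\frac12)$, $R\ge\max(d,1/\varepsilon)$ and $\log k\ge C\varepsilon^{-1}\log^5R$. From $k$ centres of any log-concave population on $\mathbb R^d$, one can construct a density $\hat m$ such that, with probability at least $1-1/R$,*
$$\mathrm{KL}(m\|\hat m)\le C\varepsilon V+\tfrac12 .$$

**Proof.** The affine hull of $\mu$ is almost surely revealed by $d+1$ centres, so assume that $\Sigma$ is invertible. Put $\delta=cR^{-2}$ and $\eta=c\delta^2/R$, with $c$ small.

Whiten using the sample mean and covariance of half the centres. By (F1), except with probability $Cd^2/(k\eta^2)$, the whitened $X$ is within $\eta$ in $L^2$ of an isotropic log-concave vector. We work on this event and in these coordinates. The noise is now a known Gaussian vector $N$, and Kullback–Leibler divergences are unchanged. Let $N'=N+\delta Z'$, with $Z'$ an independent standard Gaussian vector.

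For log-concave $U$ with $\|U\|_2\le6\sqrt d$, let $e^{-F_U}$ be the density of $U+N'$, and put $g_U(x)=\mathbf EF_U(x+N')$. Then $0\preceq\nabla^2g_U\preceq\delta^{-2}I$ and $\mathbf E\nabla g_U(U)=0$. It follows that $\delta^2g_U/6\in\mathcal F$.

Take $\mathcal M$ from Theorem 3.4. Choose $\hat W\in\mathcal M$ to minimize the average of $g_{e^\varepsilon W}$ over the remaining centres. Let $\hat m$ be the density of $e^\varepsilon\hat W+N'$.

*Approximation error.* By Theorem 3.4 and (4), some $W\in\mathcal M$ satisfies $X\le_{C\eta}e^\varepsilon W\le_{C\eta}e^{2\varepsilon}X$. Therefore
$$\begin{aligned}
\mathbf Eg_{e^\varepsilon W}(X)&\le h(e^\varepsilon W+N')+C\eta d/\delta^2\\
&\le\mathbf Eg_{e^{2\varepsilon}X}(e^\varepsilon W)+C\eta d/\delta^2\\
&\le h(e^{2\varepsilon}X+N')+C\eta d/\delta^2.
\end{aligned}$$
The middle step is Gibbs' inequality, as in the usual comparison of entropies under the convex order [30]. By data processing and Lemma 3.5,
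$$h(e^{2\varepsilon}X+N')-h(e^{2\varepsilon}X+N)\le h(e^{2\varepsilon}X+\delta Z')-h(e^{2\varepsilon}X)\le Cd\delta^{2/3}.$$
By (F4), applied in the original coordinates,
$$h(e^{2\varepsilon}X+N)-h(X+N)\le\tfrac12(e^{4\varepsilon}-1)M\le C\varepsilon V.$$
With our choice of $\delta$ and $\eta$, these bounds give
$$\min_{W\in\mathcal M}\mathbf Eg_{e^\varepsilon W}(X)\le h(X+N)+C\varepsilon V+\tfrac14 .$$

*Sampling error.* The functions $g_{e^\varepsilon W}-g_{e^\varepsilon W}(0)$ are bounded in absolute value by $C\delta^{-2}(d+|x|^2)$. By symmetrization and (F1), the largest deviation of their empirical averages has expectation at most
$$C\delta^{-2}d\sqrt{\log(2|\mathcal M|)/k}.$$
Since $\log|\mathcal M|\le\exp(C\varepsilon^{-1}\log^5R)$, the assumption on $k$, with a large enough constant, makes this deviation at most $1/8$. The total failure probability, including whitening, is at most $1/R$.

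Finally, Jensen's inequality gives $-\mathbf E\log\hat m(X+N)\le\mathbf Eg_{e^\varepsilon\hat W}(X)$. Subtracting $h(X+N)$ proves the lemma. $\Box$

**Theorem 4.3.** *Let $J\ge2$, $\varepsilon\in(0,\frac12)$ and $\log k\ge C\varepsilon^{-1}\log^5(J/\varepsilon)$. There is a density estimator $\hat m$ such that, for every log-concave population in any dimension with $\mathcal I\le J$,*
$$\Pr\big[\mathrm{KL}(m\|\hat m)\le\varepsilon V+1\big]\ge1-\varepsilon .$$

**Proof.** By Theorem 3.1, $V\le CJ$. Apply Lemma 4.1 with $\delta=cJ^{-4}$ and $n=\lceil CJ^{10}/\varepsilon\rceil$, so that it fails with probability at most $\varepsilon/2$. Apply Lemma 4.2 to $X'$, with $c\varepsilon$ in place of $\varepsilon$ and $R=n$. Call the resulting density $\hat m'$, and set $\hat m(y',y'')=\hat m'(y')\phi(y'')$.

The chain rule and the Gaussian log-Sobolev inequality give
$$\mathrm{KL}(m\|\hat m)\le\varepsilon V+\tfrac12+\tfrac12\mathbf E|a''(Y)|^2,\qquad a''(y)=\mathbf E[X''\mid Y=y].$$
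For each unit vector $u$, (F1) gives $\mathbf E\exp(c\langle u,X''\rangle/\sqrt\delta)\le2$. The Donsker–Varadhan inequality then yields
$$|a''(y)|\le C\sqrt\delta\,\big(1+\mathrm{KL}(\mu(\cdot\mid y)\,\|\,\mu)\big).$$
The divergence has mean $\mathcal I$, so $\mathbf E|a''|\le C\sqrt\delta J$. Also $\mathbf E|a''|^4\le\mathbf E|X''|^4\le CJ^2$. By Hölder's inequality,
$$\mathbf E|a''|^2\le(\mathbf E|a''|)^{2/3}(\mathbf E|a''|^4)^{1/3}\le C\delta^{1/3}J^{4/3}\le1.\qquad\Box$$

The procedure returns a density whether or not $\mathcal I\le J$. Define $\hat\iota=\log\phi(Z)-\log\hat m(Y)$. Given $\hat m$, we have $\mathbf Ee^{\iota-\hat\iota}\le1$, and hence
$$\Pr[\hat\iota<\iota-t]\le e^{-t},\qquad\mathbf E|\hat\iota-\iota|\le\mathrm{KL}(m\|\hat m)+2.\tag{8}$$
Fit $\hat m$ on half the centres, and evaluate $\hat\iota$ on the other half with simulated noise. Let $\hat p^{\,INF}_K$ be the fraction of these values that exceed $\log K$.

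### 4.3 Bounded effective dimension

**Theorem 4.4.** *There are numbers $v_k\to\infty$ and estimators $\hat p^{\,LOW}$ such that $\mathbf E\sup_K|\hat p^{\,LOW}_K-p_K|\to0$, uniformly over log-concave populations with $V\le v_k$.*

**Proof.** Fix $v$ and $\beta$, and take $\delta$ from Theorem 3.2. Choose a fixed $n$ for which Lemma 4.1 fails with probability at most $\beta$ when $V\le v$.

The vector $X'$ has dimension at most $n$. After finding its affine hull, we can estimate its law in total variation with error tending to zero uniformly as $k\to\infty$ [9]. By (F1), a sample mean estimates $\tau=\mathbf E|X''|^2\le2(v+1)$ uniformly well. Substitute both estimates into $\pi_K$.

By (2) and Theorem 3.2, the risk is at most $6\beta$ for all large $k$. Now let $v=1/\beta$ grow sufficiently slowly with $k$. $\Box$

## 5 Results

The lower bounds come from two populations that look alike but carry different amounts of information. Following Eldan [10], we remove a Poisson family of caps from the unit ball $\mathbb B$.

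**Lemma 5.1.** *Let $k\ge2$, $D:=p/(96\log(kp))\ge C$ and $s\ge p^4$. Put $a=\log\operatorname{vol}(s\mathbb B)-\frac p2\log(2\pi e)$. There are a log-concave law $\nu$ and a random log-concave law $\mu$, both supported in $s\mathbb B\subset\mathbb R^p$, such that:*

*(i) $\mathrm{TV}(\nu^{\otimes k},\mathbf E\mu^{\otimes k})\le1/p$;*

*(ii) $\mathcal I(\nu)\ge a-2$;*

*(iii) $\mathcal I(\mu)\le a-D/2+C$ with probability at least $1-3e^{-D/2}$.*

**Proof.** Let $\bar\Phi$ be the standard normal tail, and put $t^2=24\log(kp)$, so that $D=p/(4t^2)$. Let $\Pi$ be a Poisson process on $\mathbb R^p$ with intensity $D\phi/\bar\Phi(t)$, and set
$$\mathcal K=\{x\in\mathbb B:\langle\theta,x\rangle\le t\text{ for all }\theta\in\Pi\}.$$
For $x\in\mathbb B$ we have $\Pr[x\in\mathcal K]=e^{-\omega(|x|)}$, where $\omega(r)=D\bar\Phi(t/r)/\bar\Phi(t)$. The function $\omega$ is increasing and convex on $[0,1]$. Mills' inequality gives $\omega'(1)\le D(t^2+1)\le p/2$. Thus
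$$0\le D-\omega(r)\le\tfrac p2\log(1/r).$$

Let $z=\mathbf E\operatorname{vol}\mathcal K$, and let $\nu_0$ be the log-concave density $e^{-\omega(|x|)}/z$ on $\mathbb B$. Integration in polar coordinates gives
$$1\le\frac{ze^D}{\operatorname{vol}\mathbb B}\le2,\qquad\mathbf E_{\nu_0}[D-\omega]\le\frac{p^2}2\int_0^1r^{p/2-1}\log\frac1r\,dr=2.\tag{9}$$
Let $\nu$ be $\nu_0$ dilated by $s$, and let $\mu$ be uniform on $s\mathcal K$.

(i) Fix $x_1,\dots,x_k\in\mathbb B$, and let $\Omega$ be the event that they all lie in $\mathcal K$. Then $\Pr[\Omega]\ge\prod_je^{-\omega(|x_j|)}$. Moreover,
$$\Pr[y\in\mathcal K\mid\Omega]=e^{-\omega(|y|)+\lambda(y)},$$
where $\lambda(y)\le D$ is the intensity of the points $\theta$ that remove both $y$ and some $x_j$.

If $\langle x_j,y\rangle\le\frac12$, then $|x_j+y|^2\le3$. The intensity removing both $x_j$ and $y$ is then at most
$$D\,\bar\Phi(2t/\sqrt3)/\bar\Phi(t)\le De^{-t^2/6}.$$
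By rotation invariance, $\nu_0\{y:\langle x_j,y\rangle>\frac12\}\le e^{-p/8}$. Hence
$$z^{-1}\mathbf E[\operatorname{vol}\mathcal K\mid\Omega]\le\exp(kDe^{-t^2/6})+ke^{D-p/8}\le1+3(kp)^{-3}.$$
By Jensen's inequality, the mixture density of $k$ uniform points from $\mathcal K$ satisfies
$$\Pr[\Omega]\;\mathbf E[(\operatorname{vol}\mathcal K)^{-k}\mid\Omega]\ge\big(1+3(kp)^{-3}\big)^{-k}\prod_j\nu_0(x_j)\ge(1-1/p)\prod_j\nu_0(x_j).$$

(ii) By (9), $h(\nu)\ge\log\operatorname{vol}(s\mathbb B)-2$. Also $\mathcal I=h(Y)-h(Z)\ge h(X)-h(Z)$.

(iii) By (9) and Markov's inequality, $\operatorname{vol}\mathcal K\le e^{-D/2}\operatorname{vol}\mathbb B$ except with probability $2e^{-D/2}$. The expected number of $\theta\in\Pi$ with $|\theta|>p$ is at most $pe^{t^2-p^2/8}\le e^{-D/2}$. If there are none, then $\mathcal K\supset p^{-1}\mathbb B$.

An isotropic convex body lies in $(p+1)\mathbb B$ [29], so in that case $\operatorname{Cov}\mu\succeq(s/2p^2)^2I$. Lemma 3.5 then gives $h(Y)\le\log\operatorname{vol}(s\mathcal K)+C$. $\Box$

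**Theorem 5.2 (the horizon).** *In the setting of Section 2, let $k\to\infty$ and $K=K(k)$.*

*(a) If $\log K=o\big((\log k)^2/(\log\log k)^{10}\big)$, then $\mathcal R(k,K)\to0$. In fact, one estimator, which does not depend on $K$, satisfies*
$$\sup_{p,\,\mu}\ \mathbf E\max_{K'\le K}|\hat p_{K'}-p_{K'}|\to0.$$

*(b) If $\log K/\big((\log k)^2\log\log k\big)\to\infty$, then $\mathcal R(k,K)\to\frac12$.*

**Proof.** (a) Put $\ell=\log k$, $J=\ell^2$ and $\varepsilon=C(\log\ell)^5/\ell$. For large $k$, Theorem 4.3 applies to half the sample. Take $v_k\le k^{1/4}$ from Theorem 4.4.

We first show that $\hat p^{\,INF}$ is uniformly consistent when $V\ge\sqrt{v_k}$. Since $\log K=o(\varepsilon^{-2})$, we can choose $J_k\to\infty$ with $\log K=o(J_k)$ and $J_k=o(\varepsilon^{-2})$. There are two cases.

*Case $\mathcal I\le J_k$.* Then $\sqrt{v_k}\le V\le CJ_k$, so $\varepsilon V+3=o(\sqrt V)$ uniformly. Let $r$ be the geometric mean of $\varepsilon V+3$ and $\sqrt V$. On the event of Theorem 4.3, (8) gives $\Pr[|\hat\iota-\iota|>r]\to0$. By Lemma 2.1 and Theorem 3.1(iii), both $p_{K'}$ and $\Pr[\hat\iota>\log K']$ are within $o(1)$ of $\Pr[\iota>\log K']$, uniformly in $K'$.

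*Case $\mathcal I>J_k$.* By Theorem 3.1, $\Pr[\iota\le\mathcal I/2]\le C/J_k$. Lemma 2.1 and the first part of (8) show that $p_{K'}$ and $\Pr[\hat\iota>\log K']$ both tend to one, uniformly in $K'\le K$.

In both cases, the Dvoretzky–Kiefer–Wolfowitz inequality replaces $\Pr[\hat\iota>\log K']$ by $\hat p^{\,INF}_{K'}$.

It remains to choose between the two estimators. Let $\hat S$ be the empirical second moment matrix of the centres, and put $\hat V=\operatorname{tr}\hat S(\hat S+I)^{-1}$. Use $\hat p^{\,LOW}$ if $\hat V<v_k/2$, and $\hat p^{\,INF}$ otherwise.

- If $V\le\sqrt{v_k}$, concavity gives $\mathbf E\hat V\le V+1$. So $\hat p^{\,LOW}$ is chosen with probability tending to one.
- If $\sqrt{v_k}\le V\le v_k$, both estimators are consistent.
- If $V\ge v_k$, project onto a set of eigenvectors of $S=\mathbf EXX^T$ for which $\operatorname{tr}S(S+I)^{-1}\in[v_k,v_k+1]$. This can only decrease $\hat V$. After projection, the Chebyshev argument of Lemma 4.1 shows that, with probability tending to one, $\hat S+I\preceq\frac32(S+I)$ and $\operatorname{tr}\hat S(S+I)^{-1}\ge v_k-1$. Then $\hat V\ge\frac23(v_k-1)$, and $\hat p^{\,INF}$ is chosen.

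(b) Let $p=\lceil w(\log k)^2\rceil$, where $w\to\infty$ so slowly that $w\le\log k$ and $4p\log p\le\log K$. In Lemma 5.1 we then have $D/\sqrt p\to\infty$. Choose $s$ so that $a=\log K+D/4$. Since $a\le p\log s$, this gives $s\ge p^4$.

Both populations have $\operatorname{Var}\iota\le Cp=o(D^2)$. By Lemma 2.1, $p_K(\nu)\to1$, while $p_K(\mu)\to0$ in probability. The laws of the samples differ by $o(1)$ in total variation. For any estimator, the risk under $\nu$ and the average risk under $\mu$ therefore sum to at least $1-o(1)$. The constant estimator $\frac12$ gives the matching upper bound. $\Box$

Beyond the horizon, the location of the accuracy curve can still be found on the logarithmic scale.

**Theorem 5.3 (the number of recognizable classes).** *In the setting of Section 2, let $J\ge2$, and consider the populations in all dimensions with $\mathcal I\le J$.*

*(a) Let $\varepsilon\in(0,\frac12)$ and $\log k\ge C\varepsilon^{-1}\log^5(J/\varepsilon)$. There is an estimator $\hat{\mathcal I}$ such that, with probability at least $1-\varepsilon$,*
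$$|\hat{\mathcal I}-\mathcal I|\le\varepsilon\mathcal I+4,\qquad|\hat{\mathcal I}-\log N_\alpha|\le\varepsilon\mathcal I+C_\alpha(1+\sqrt{\mathcal I})\quad(0<\alpha<1),$$
*where $C_\alpha$ depends only on $\alpha$.*

*(b) Let $k\ge2$ and $J\ge C\log J\,\log(kJ)$. For every estimator of $\mathcal I$, there is a population on which it errs by at least $cJ/(\log J\,\log(kJ))$ with probability at least $\frac13$.*

**Proof.** (a) Apply Theorem 4.3 to half the sample, with $c\varepsilon$ in place of $\varepsilon$. Since $V\le C\mathcal I$, (8) gives $\mathbf E|\hat\iota-\iota|\le\varepsilon\mathcal I+3$ with probability at least $1-\varepsilon/2$.

Let $\hat{\mathcal I}$ be the held-out average of $\hat\iota$ clipped to $[-k^{1/4},k^{1/4}]$. Clipping is a contraction, and it moves the mean of $\iota$ by at most $k^{-1/4}\mathbf E\iota^2\le CJ^2k^{-1/4}\le\frac12$. The sampling error exceeds $\frac12$ with probability at most $Ck^{-1/2}\le\varepsilon/2$. This proves the first bound.

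Lemma 2.1, Theorem 3.1 and Chebyshev's inequality give $|\log N_\alpha-\mathcal I|\le C_\alpha(1+\sqrt{\mathcal I})$, which proves the second.

(b) Apply Lemma 5.1 with $p=\lfloor J/(4\log J)\rfloor$ and $s=p^4$. Both populations have $\mathcal I\le\frac p2\log(1+s^2/p)\le J$. With probability at least $1-3e^{-D/2}$, their mutual informations differ by more than $D/4$. The two probabilities of an error of at least $D/8$ therefore sum to at least $1-1/p-3e^{-D/2}\ge\frac23$. Finally, $D\ge cJ/(\log J\,\log(kJ))$. $\Box$

## 6 Discussion

In the Gaussian noise model, log-concavity of the population moves the extrapolation horizon from at most order $k\log k$ to about $k^{\log k}$. No bound on the number of features, their strength or their spectral decay is needed. Extrapolation to a fixed power of $k$, as attempted in [2], is therefore asymptotically possible without a parametric model of the classes. Our constants are not explicit, so the theorem does not validate any particular numerical prediction.

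Three questions remain open. The two bounds on $\log K$ in Theorem 5.2 differ by a factor $(\log\log k)^{11}$. The estimator searches a very large list, and we do not know an efficient one with the same horizon. Finally, we assumed exact centres, known Gaussian noise and the Bayes classifier. Our results do not cover noisy templates or jointly trained classifiers.

## References

[1] Zheng, C. Y., Achanta, R., & Benjamini, Y. (2016). "How many faces can be recognized? Performance extrapolation for multi-class classification." arXiv:1606.05228.

[2] Kay, K. N., Naselaris, T., Prenger, R. J., & Gallant, J. L. (2008). "Identifying natural images from human brain activity." *Nature* 452.

[3] Zheng, C., Achanta, R., & Benjamini, Y. (2018). "Extrapolating expected accuracies for large multi-class problems." *JMLR* 19.

[4] Slavutsky, Y., & Benjamini, Y. (2021). "Predicting classification accuracy when adding new unobserved classes." *ICLR*.

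[5] Zheng, C. Y., & Benjamini, Y. (2016). "Estimating mutual information in high dimensions via classification error." arXiv:1606.05229.

[6] Orlitsky, A., Suresh, A. T., & Wu, Y. (2016). "Optimal prediction of the number of unseen species." *PNAS* 113.

[7] Polyanskiy, Y., & Wu, Y. (2019). "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens." arXiv:1902.05616.

[8] Kim, A. K. H., & Samworth, R. J. (2016). "Global rates of convergence in log-concave density estimation." *Ann. Statist.* 44.

[9] Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). "Learning multivariate log-concave distributions." *COLT*.

[10] Eldan, R. (2011). "A polynomial number of random points does not determine the volume of a convex body." *Discrete Comput. Geom.* 46.

[11] Bizeul, P., & Klartag, B. (2025). "Entropy and learning of Lipschitz functions under log-concave measures." arXiv:2509.10355.

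[12] Bizeul, P., Klartag, B., & Lehec, J. (2026). "Presenting a proof of the Kannan–Lovász–Simonovits conjecture." arXiv:2610.05474.

[13] Klartag, B., & Kolesnikov, A. V. (2015). "Eigenvalue distribution of optimal transportation." *Anal. PDE* 8. Numbering as in arXiv:1402.2636.

[14] Chen, Y., & Klartag, B. (2026). "Digesting the proof of the sharp thin-shell inequality." arXiv:2607.23307.

[15] Shannon, C. E. (1957). "Certain results in coding theory for noisy channels." *Information and Control* 1.

[16] Verdú, S., & Han, T. S. (1994). "A general formula for channel capacity." *IEEE Trans. Inf. Theory* 40.

[17] Fradelizi, M., Madiman, M., & Wang, L. (2016). "Optimal concentration of information content for log-concave densities." *High Dimensional Probability VII*.

[18] Bobkov, S., & Madiman, M. (2011). "Concentration of the information in data with log-concave distributions." *Ann. Probab.* 39.

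[19] Guo, D., Shamai, S., & Verdú, S. (2005). "Mutual information and minimum mean-square error in Gaussian channels." *IEEE Trans. Inf. Theory* 51.

[20] Payaró, M., & Palomar, D. P. (2009). "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels." *IEEE Trans. Inf. Theory* 55.

[21] Klartag, B., & Lehec, J. (2022). "Bourgain's slicing problem and KLS isoperimetry up to polylog." *Geom. Funct. Anal.* 32.

[22] Diaconis, P., & Freedman, D. (1984). "Asymptotics of graphical projection pursuit." *Ann. Statist.* 12.

[23] Caffarelli, L. A. (2000). "Monotonicity properties of optimal transportation and the FKG and related inequalities." *Comm. Math. Phys.* 214.

[24] Kolesnikov, A. V. (2013). "On Sobolev regularity of mass transport and transportation inequalities." *Theory Probab. Appl.* 57.

[25] Pisier, G. (1986). "Probabilistic methods in the geometry of Banach spaces." *Lecture Notes in Math.* 1206.

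[26] Lust-Piquard, F. (1986). "Inégalités de Khintchine dans $C_p$ ($1<p<\infty$)." *C. R. Acad. Sci. Paris* 303.

[27] Eldan, R., & Lehec, J. (2014). "Bounding the norm of a log-concave vector via thin-shell estimates." *Lecture Notes in Math.* 2116.

[28] Hu, Y. (1997). "Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities." *J. Theoret. Probab.* 10.

[29] Kannan, R., Lovász, L., & Simonovits, M. (1995). "Isoperimetric problems for convex bodies and a localization lemma." *Discrete Comput. Geom.* 13.

[30] Yu, Y. (2008). "On an inequality of Karlin and Rinott concerning weighted sums of i.i.d. random variables." *Adv. Appl. Probab.* 40.
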